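# Near-Optimal Acceptance in Multiple-Try Metropolis Sampling and Its Worst-Case Cost

Claude

*Autonomous unpublished manuscript*

The multiple-try Metropolis (MTM) sampler selects one of $k\ge2$ independent, identically distributed trials and then accepts or rejects it. For a given selection step there is a best reversible acceptance probability, but it involves intractable integrals. This article embeds the usual MTM rule in a family of exactly reversible rules. For every target, proposal density, and weight function, and every $0<\varepsilon<1$, one member makes each move at least as often as the usual rule and at least $1-\varepsilon$ times as often as the best rule. In equilibrium it evaluates on average at most $(k-1)(1+\sqrt{8\varepsilon})^2/\varepsilon$ points beyond the trials. Any reversible acceptance step with this guarantee needs $(k-1)(1-\varepsilon)/\varepsilon$ in the worst case, so the leading constant is sharp as $\varepsilon\to0$. Rules that see only total weights of independent trial sets need $(k-1)^2(1-\varepsilon)/\varepsilon$. In one example the usual sampler has no spectral gap for any $k\ge2$, whereas the new sampler has one.

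KEY WORDS: Bernoulli factory; Detailed balance; Markov chain Monte Carlo; Peskun ordering; Product-form estimator; Sequential test; Spectral gap.

## 1. INTRODUCTION

A Markov chain Monte Carlo sampler for a density $\pi$ usually pairs a proposal mechanism with a correction. If a candidate $y$ is generated from the current state $x$ with density $q(x,y)$, Peskun (1973) showed that the best reversible correction accepts it with probability

$$\min\left\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\}. \tag{1}$$

The MTM method of Liu, Liang, and Wong (2000), which extends orientational-bias Monte Carlo (Frenkel and Smit 1996), obtains its candidate by weighted selection among $k$ trials. The density $q$ is then an integral over the discarded trials, and (1) cannot be computed. Theorem 1 of Liu et al. shows that a random ratio, built from $k-1$ reference points, still gives detailed balance. It does not say how much is lost relative to (1).

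That theorem has been extended to dependent trials (Craiu and Lemieux 2007), arbitrary weights (Pandolfi, Bartolucci, and Friel 2010; Martino and Read 2013), and a stopped number of trials (Andrieu, Lee, and Livingstone 2020). The work closest to ours is that of Caprio, Power, and Wang (2025). They call the chain that uses (1) *semi-ideal* and classify it as not implementable. They compare MTM with it up to a constant when the normalized weights are bounded above and below, and up to a remainder term under moment conditions.

General methods for intractable acceptance ratios offer another route. One can average unbiased estimates of the proposal density (Cusumano-Towner and Mansinghka 2018) or of the ratio (Andrieu, Yıldırım, Doucet, and Chopin 2021). One can also use the two-coin algorithm (Gonçalves, Łatuszyński, and Roberts 2017; Kakkad and Vats 2024), which attains at least half of (1). Agrawal, Vats, Łatuszyński, and Roberts (2023) gave Bernoulli factories whose acceptance probabilities increase to (1). These results do not determine what it costs to approach (1) in MTM.

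We show that the worst-case mean cost, in equilibrium, of coming within a factor $1-\varepsilon$ of (1) is

$$\{1+O(\sqrt\varepsilon)\}\,\frac{k-1}{\varepsilon}$$

evaluations, uniformly in $k\ge2$. The trials are iid, and no bound or moment condition is placed on the weights. We also show that this cost cannot be reached for $k>2$ by supplying a general-purpose rule with independent copies of the natural estimate of $q$. Every such rule loses a further factor $k-1$ as $\varepsilon\to0$. Our construction avoids the loss by recombining individual trials across trial sets and by calibrating its stopping boundary with a pilot sample.

Section 2 gives the sampler and the main theorem. Section 3 derives its consequences and the two lower bounds. Section 4 treats two examples, and Section 5 discusses the scope of the results.

## 2. GENERAL METHODOLOGY OF SEQUENTIAL MULTIPLE-TRY METROPOLIS

Let $\pi(x)$ and $T(x,y)$ be the target and proposal densities with respect to a $\sigma$-finite measure. Let $w(y,x)\in[0,\infty)$ be a measurable weight assigned to a trial $y$ drawn from $x$. Liu et al. take

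$$w(y,x)=\pi(y)T(y,x)\lambda(y,x),\qquad \lambda\text{ symmetric}, \tag{2}$$

but this section does not require that form. Fix $k\ge2$, and put

$$n=k-1,\qquad c(x,y)=\pi(x)T(x,y)w(y,x).$$

The *selection step* draws $k$ iid trials from $T(x,\cdot)$ and picks one with probability proportional to its weight. The chain stays at $x$ if all weights vanish. We call the $n$ unselected trials *rivals*. Define

$$S=w(y,x)+\sum_{j=1}^n w(Z_j,x),\qquad a(x,y)=c(x,y)E(1/S),$$

where the $Z_j$ are iid from $T(x,\cdot)$, and set $a(x,y)=0$ if $c(x,y)=0$. Let $S'$ be an independent variable defined with $x$ and $y$ exchanged. The density $q$ of the selected point satisfies $\pi(x)q(x,y)=ka(x,y)$.

Any acceptance step produces a density of moves $A(x,y)\le q(x,y)$. We call the step *reversible* if

$$\pi(x)A(x,y)=\pi(y)A(y,x)\quad\text{for all }x\ne y.$$

A reversible step therefore has $A\le A^*$, where

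$$\pi(x)A^*(x,y)=k\min\{a(x,y),a(y,x)\}. \tag{3}$$

This is the semi-ideal chain. Inequalities between move densities always refer to $x\neq y$ with $\pi(x)>0$. We call the step *$\varepsilon$-optimal* if $A\ge(1-\varepsilon)A^*$.

The classical rule accepts with probability $\min[1,c(y,x)S/\{c(x,y)S'\}]$, which reduces to $\min(1,S/S')$ under (2). Its move density $A_0$ satisfies

$$\pi(x)A_0(x,y)=kE\min\{c(x,y)/S,\ c(y,x)/S'\}. \tag{4}$$

The *cost* of an acceptance step is the expected number of points it evaluates beyond the $k$ trials, when $x\sim\pi$. When the weight is computed from the two points and their target values, as is customary, each point takes one evaluation of $\pi$. The classical rule uses $n$ such points.

Our sampler uses two statistics. Fix an integer $M\ge1$ and a pair with $c(x,y)>0$, and write $w_0=w(y,x)$.

The first is a *flow estimate*. Fill an $M\times n$ array with weights $\omega_{ij}=w(Z_{ij},x)$, where the $Z_{ij}$ are iid from $T(x,\cdot)$. Average over all ways of taking one entry from each column:

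$$F=\frac{c(x,y)}{M^n}\sum_{i_1,\dots,i_n}\frac1{w_0+\sum_j\omega_{i_jj}}
=c(x,y)\int_0^\infty e^{-tw_0}\prod_{j=1}^n\left(\frac1M\sum_{i=1}^M e^{-t\omega_{ij}}\right)dt. \tag{5}$$

This is a product-form estimator in the sense of Kuntz, Crucinio, and Johansen (2022). It is positive and bounded, with mean $a(x,y)$.

The second is a *pilot statistic*. Draw $m=Mn$ fresh weights $\omega_1,\dots,\omega_m$ in the same way, and independent standard exponential variables $\xi_1,\dots,\xi_m$. Let $J(t)=\#\{l:\xi_l\le t\omega_l\}$, and define

$$V=c(x,y)\int_0^\infty e^{-tw_0}\sum_{p=1}^n\binom np M^{-p}\gamma_p(J(t))\,dt,
\qquad \gamma_p(j)=\frac{\binom mj}{\binom{m+n}{j+p}}. \tag{6}$$

The variable $V$ is also positive and bounded. Write $B$ and $V'$ for the versions of $F$ and $V$ with $x$ and $y$ exchanged. Given $r\ge0$, a transition from $x$ runs as follows.

**Sequential multiple-try Metropolis**

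1. Obtain $y$ from the selection step. Reject if $c(y,x)=0$.
2. Generate $V$ and $V'$ independently, and set $L=r(V+V')$. If $r=0$, set $L=0$ without sampling.
3. Compute $F_0$ by (5), using the rivals as the first row and fresh draws for the other rows. Generate an independent copy $B_0$ of $B$ and $U\sim\text{unif}(0,1)$. Set $W_0=UF_0-B_0$.
4. While $0<W_i<L$, generate fresh independent copies of $F$ and $B$, and set $W_{i+1}=W_i+F_{i+1}-B_{i+1}$.
5. Let $\tau$ be the index at which step 4 stops. Accept $y$ if $W_\tau\le0$, and reject it otherwise.

The normalizing constant of $\pi$ cancels. With $M=1$ and $r=0$, the test is $U\le B_0/F_0$, which is the classical rule. Part (a) below therefore contains Theorem 1 of Liu et al.

**Theorem 1.** For all $\pi$, $T$, $w$, $k\ge2$, $M\ge1$, and $r\ge0$, the move density $A$ of the sequential sampler has the following properties.

(a) The acceptance step terminates almost surely and is reversible.

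(b) $A\ge A_0$.

(c) If $r>0$, then $A\ge\{1-1/(2r)\}A^*$.

(d) If $M\ge2$, the cost is at most $(k-1)\{4M-1+2r(M+1)/(M-1)\}$.

In particular, for $0<\varepsilon<1$, the choice $r=1/(2\varepsilon)$ and $M=1+\lceil\sqrt r\,\rceil$ is $\varepsilon$-optimal and has cost at most

$$(k-1)\frac{(1+\sqrt{8\varepsilon})^2}{\varepsilon}. \tag{7}$$

*Proof.* We use Lemmas 1 and 2, which follow the proof. If $c(x,y)c(y,x)=0$, all the flows in question vanish, so assume that both factors are positive.

Suppose that $y$ occupies a given trial position. It is selected with probability $w_0/S$, where $S$ is computed from the first row of the array. Permuting entries within columns changes neither $F_0$ nor the law of an iid array. Hence, for any nonnegative function $f$ of $F_0$ and of variables independent of that array,

$$E\{c(x,y)S^{-1}f\}=E(F_0f). \tag{8}$$

Here and in the rest of the proof, expectations at a fixed pair $(x,y)$ refer to iid arrays. Summing over the $k$ positions gives

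$$\pi(x)A(x,y)=kE(F_0;\,W_\tau\le0).$$

The boundary $L$ is independent of the arrays, and its law is symmetric in $x$ and $y$. Conditioning on $L$ and applying Lemma 1(i) and (ii) proves (a).

By Lemma 1(i), the last expectation is at least $E\min(F,B)$. Pair the $M^n$ terms of $F$ with those of $B$. The minimum of two averages is at least the average of the paired minima, so (4) gives (b).

For (c), let $v$ be as in Lemma 2, and let $v'$ be its counterpart for the reversed pair. Lemma 1(iii) and Lemma 2(i) give

$$A(x,y)\ge A^*(x,y)\left\{1-\frac1{2r}E\frac{v+v'}{V+V'}\right\}.$$

The Cauchy–Schwarz inequality gives $(v+v')^2/(V+V')\le v^2/V+v'^2/V'$. By Lemma 2(ii), the right side has mean at most $v+v'$. The expectation in the display is thus at most 1.

For (d), identity (8) shows that the equilibrium mean number of passes through step 4 is $k\iint E(F_0\tau)\,dx\,dy$, the integral being over pairs with $c(x,y)c(y,x)>0$. Symmetrize the integrand and apply Lemma 1(ii) and Lemma 2(iii). The mean is at most

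$$\frac k2\iint E(L)\,dx\,dy=rk\iint E(V)\,dx\,dy\le\frac{r(M+1)}{M(M-1)}. \tag{9}$$

Each pass evaluates $2Mn$ points, and steps 2 and 3 evaluate at most $(4M-1)n$. This proves (d). For $M=1+\lceil\sqrt r\,\rceil$, the bound in (d) is at most $n(2r+8\sqrt r+8)=2n(\sqrt r+2)^2$, which equals (7). ∎

The first lemma concerns the stopped walk. Such walks are a familiar device in Bernoulli factories (Huber 2016), and the proof uses the classical duality for walks between two barriers (see Siegmund 1976).

**Lemma 1.** Let $F$ and $B$ be independent, positive, bounded variables with means $a$ and $b$. Fix $L\ge0$, construct $W_i$ and $\tau$ as above from independent copies, and put

$$\Phi(F,B)=E(F_0;\,W_\tau\le0),\qquad \Theta(F,B)=E(F_0\tau).$$

(i) $\Phi(F,B)=\Phi(B,F)\ge E\min(F,B)$.

(ii) $\Theta(F,B)+\Theta(B,F)\le L$. In particular, $\tau<\infty$ almost surely.

(iii) If $L>0$, then

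$$\Phi(F,B)\ge\min(a,b)\left[1-\frac1{2L}\left\{\frac{\operatorname{var}F}{a}+\frac{\operatorname{var}B}{b}\right\}\right].$$

*Proof.* Let $D=F-B$ and $p_\pm(z)=P(\pm D>z)$. Weight the probability measure by $F_0$ and integrate out $U$. The event $W_0\le0$ then has mass $E\min(F,B)$, and $W_0$ has density $p_+$ on $(0,\infty)$.

On $L^2((0,L),dz)$, define $Kf(z)=E\{f(z+D);\,0<z+D<L\}$. Its adjoint $K^*$ is the same operator with $-D$ in place of $D$. For almost every $z$, the chance of jumping from $z$ into $(-\infty,0]$ is $p_-(z)$. Therefore

$$\Phi(F,B)=E\min(F,B)+\sum_{i\ge0}\langle p_+,K^ip_-\rangle.$$

Exchanging $F$ and $B$ exchanges $p_+$ with $p_-$ and $K$ with $K^*$. This proves (i).

Under the weighted measure, the occupation density of the walk before time $\tau$ is $h=\sum_{i\ge0}(K^*)^ip_+$. Thus $\Theta(F,B)=\int_0^Lh$. For almost every $z$, the series $h(z)$ is also the probability that a walk with steps $-D$, started at $z$, leaves $(0,L)$ at the bottom. In particular, $h\le1$. By reflection, $h(L-z)$ is the probability that a walk with steps $D$, started at $z$, leaves at the top. The occupation density for $(B,F)$ is $\tilde h=\sum_{i\ge0}K^ip_-$, and $\tilde h(z)$ is the probability that this same walk leaves at the bottom. Integrating $h(L-z)+\tilde h(z)\le1$ proves (ii).

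For (iii), symmetry lets us assume $a\le b$. Replacing $B$ by $(a/b)B$ raises the whole path, so it cannot increase $\Phi$. After the replacement $ED=0$, and, in terms of the original variables,

$$ED^2\le a\{(\operatorname{var}F)/a+(\operatorname{var}B)/b\}.$$

The stopped walk is now a bounded martingale. Rejection requires $W_\tau\ge L$, so optional stopping gives

$$
\begin{aligned}
L(a-\Phi)&\le E(F_0W_\tau^+;\,W_0>0)\\
&=E(F_0W_0;\,W_0>0)+E(F_0W_\tau^-;\,W_0>0)\\
&=\int_0^\infty zp_+(z)\,dz+\int_0^Lh(z)E(z+D)^-\,dz\\
&\le\tfrac12E(D^+)^2+\tfrac12E(D^-)^2=\tfrac12ED^2.
\end{aligned}
$$

This proves (iii). ∎

The second lemma uses the structure of multiple tries. It shows that $V$ is large enough at every pair $(x,y)$, yet small on average, whatever the distribution of the weights.

**Lemma 2.** For $Z\sim T(x,\cdot)$, let $\phi(t)=Ee^{-tw(Z,x)}$ and $\psi=1-\phi$. Put

$$v=c(x,y)\int_0^\infty e^{-tw_0}\{(\phi+\psi/M)^n-\phi^n\}\,dt.$$

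(i) $\operatorname{var}F\le a(x,y)\,v$.

(ii) $E(v^2/V)\le v$.

(iii) If $M\ge2$, then $k\int E(V)\,dy\le\pi(x)(M+1)/\{M(M-1)\}$, where $V=0$ when $c(x,y)=0$.

*Proof.* Write $c=c(x,y)$ and $a=a(x,y)$, and let $\Pi_t$ be the product in (5). Then $E\Pi_t=\phi^n>0$ and $a=c\int e^{-tw_0}\phi^n\,dt$. A variable in $[0,1]$ with mean $\phi$ has variance at most $\phi\psi$, so $E\Pi_t^2\le\phi^n(\phi+\psi/M)^n$. By the Cauchy–Schwarz inequality,

$$(F-a)^2\le ac\int_0^\infty e^{-tw_0}\frac{(\Pi_t-\phi^n)^2}{\phi^n}\,dt.$$

Taking expectations proves (i).

For (ii), put $g_p(t)=\psi^p\phi^{n-p}$. Because $J(t)$ is binomial with parameters $m$ and $\psi(t)$,

$$g_pE\frac1{\gamma_p(J)}=\sum_{j=0}^m\binom{m+n}{j+p}\psi^{j+p}\phi^{m+n-j-p}\le1. \tag{10}$$

Let $\nu$ be the measure $c\,e^{-tw_0}\binom npM^{-p}\,dt$ on $(0,\infty)\times\{1,\dots,n\}$. Then $v=\int g_p\,d\nu$ and $V=\int\gamma_p(J)\,d\nu$. The Cauchy–Schwarz inequality gives $v^2/V\le\int g_p^2/\gamma_p(J)\,d\nu$. Taking expectations and using (10) proves (ii).

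For (iii), note that for $t>0$,

$$\int c(x,y)e^{-tw(y,x)}\,dy=\pi(x)\psi'(t).$$

Integrate the mean of (6) over $y$, substitute $s=\psi(t)$, and enlarge the range of $s$ to $(0,1)$. Each binomial probability integrates over $s$ to $1/(m+1)$, so

$$\int E(V)\,dy\le\frac{\pi(x)}{m+1}\sum_{p=1}^n\binom npM^{-p}\sum_{j=0}^m\gamma_p(j).$$

Writing $1/\binom{m+n}{j+p}$ as a beta integral and applying the binomial theorem yields

$$\sum_{j=0}^m\gamma_p(j)=(m+n+1)\int_0^1s^p(1-s)^{n-p}\,ds=\frac{m+n+1}{k\binom np}.$$

Finally, $(m+n+1)/(m+1)\le1+1/M$ and $\sum_{p\ge1}M^{-p}=1/(M-1)$. ∎

## 3. THEORETICAL LIMITS OF THE ACCEPTANCE STEP

### 3.1 Comparison With Other Acceptance Rules

For a reversible chain with move density $A$, define

$$\mathcal E_A(f)=\tfrac12\iint\pi(x)A(x,y)\{f(x)-f(y)\}^2\,dx\,dy.$$

Its right spectral gap, $\operatorname{gap}(A)$, is the infimum of $\mathcal E_A(f)/\operatorname{var}_\pi f$ over nonconstant $f\in L^2(\pi)$. Write $\sigma^2(f,A)$ for the asymptotic variance of ergodic averages. If one reversible kernel dominates another off the diagonal, its gap is no smaller and its asymptotic variances are no larger (Peskun 1973; Tierney 1998).

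Let $A$ be the sampler tuned as in (7). Let $A'$ come from any reversible acceptance step for the same selection step, even one with complete knowledge of $\pi$. By Theorem 1, $A$ dominates the chain that holds with probability $\varepsilon$ and otherwise follows $A'$. Thus, for $f\in L^2(\pi)$,

$$\operatorname{gap}(A)\ge(1-\varepsilon)\operatorname{gap}(A'),\qquad
\sigma^2(f,A)\le\frac{\sigma^2(f,A')+\varepsilon\operatorname{var}_\pi f}{1-\varepsilon}. \tag{11}$$

When $A'=A_0$, both inequalities hold with $\varepsilon$ replaced by 0.

### 3.2 A Matching Lower Bound

Consider an arbitrary randomized acceptance procedure. It knows the state space, $T$, and the formula for the weights. It receives the current state, the trials, their unnormalized target values, and the selected index. It may then evaluate the unnormalized target at adaptively chosen points, and it must stop almost surely. It keeps no information from earlier transitions.

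Let the state space be the union of disjoint sets $\mathcal X_1$ and $\mathcal X_2$ of size $N$. Let $T(x,\cdot)$ be uniform on the set not containing $x$, and take

$$w(z,x)=\sqrt{\frac{\pi(z)}{\pi(x)}}\;e^{N\ell(x,z)},\qquad
\ell(x,z)=2\operatorname{dist}\left(N^2\log\frac{\pi(z)}{\pi(x)},\,\mathbb Z\right). \tag{12}$$

These weights have the form (2). They are locally balanced in the sense used by Gagnon, Maire, and Zanella (2023).

**Theorem 2.** Fix $k\ge2$ and $0<\varepsilon<1$. For each $N$, take an acceptance procedure for (12) that is reversible and $\varepsilon$-optimal for every positive target. Let $C_N$ be the supremum of its cost over these targets. Then

$$\liminf_{N\to\infty}C_N\ge(k-1)\frac{1-\varepsilon}{\varepsilon}.$$

Moreover, the number of evaluations cannot have a deterministic bound independent of $N$.

*Proof.* The argument is a finite version of the sequential information inequality of Wolfowitz (1947). Take the unnormalized target $\pi(z)=\exp(\zeta_z/N^2)$, with the $\zeta_z$ iid uniform on $(0,1)$. Fix $x\in\mathcal X_1$ and $y\in\mathcal X_2$. Condition on $\zeta_x$ and $\zeta_y$, and suppose that $u=\ell(x,y)\in(0,1)$. The *labels* $\ell(x,z)$ for $z\in\mathcal X_2\setminus\{y\}$ and $\ell(y,z)$ for $z\in\mathcal X_1\setminus\{x\}$ are then iid uniform. For fixed $\zeta_x,\zeta_y$, the error terms below are uniform over the pair $(x,y)$ and over procedures.

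In experiment 1, start at $x$, place $y$ in a uniformly chosen trial position, and draw the other $n$ trials from $T(x,\cdot)$. Let $E_1$ be the event that this position is selected. On $E_1$, run the procedure. Let $R_1\subset E_1$ be the event that it rejects, and let $Q_1$ count its evaluations, with $Q_1=0$ outside $E_1$. Experiment 2 exchanges $x$ and $y$. Put $s_i=P(E_i\mid\zeta)$ and $\rho_i=P(R_i\mid\zeta)$, so that $A(x,y)=(k/N)(s_1-\rho_1)$.

Up to an event of probability $o(1)$, $E_i$ is the event that all trials are distinct and that the other $n$ trials have labels below $u$. The law of large numbers therefore gives $s_i\to u^n$ in mean. Since $\pi(x)/\pi(y)=1+O(N^{-2})$, reversibility and $\varepsilon$-optimality give, respectively,

$$\rho_1-\rho_2=s_1-s_2+O(N^{-2}),\qquad P(R_i)\le\varepsilon u^n+o(1). \tag{13}$$

Give each $z\in\mathcal X_2\setminus\{y\}$ the score $1\{\ell(x,z)<u\}-u$. Give each $z\in\mathcal X_1\setminus\{x\}$ the score $u-1\{\ell(y,z)<u\}$. Let $H$ be the sum of all scores, so that $|H|\le2N$. Let $H_i^0$ be the sum over the distinct trials of experiment $i$. Let $H_i$ be the sum over all distinct points evaluated in that experiment, trials included. The points $x$ and $y$ contribute zero.

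Given the past, the score of an unevaluated point has mean 0 and variance $u(1-u)$. Unevaluated scores can thus be dropped from expectations, and successive new scores are orthogonal. It follows that

$$
\begin{aligned}
E\{H(s_1-s_2)\}&=E(H_1^0;E_1)-E(H_2^0;E_2)=2n(1-u)u^n+o(1),\\
E(H\rho_i)&=E(H_i;R_i),\\
E(H_i^2;E_i)&\le n^2(1-u)^2u^n+u(1-u)EQ_i+o(1).
\end{aligned}
$$

Multiply the first relation in (13) by $H$ and take expectations:

$$2n(1-u)u^n+o(1)=E(H_1;R_1)-E(H_2;R_2).$$

Put $\bar Q=(EQ_1+EQ_2)/2$. The Cauchy–Schwarz inequality and (13) give

$$4n^2(1-u)^2u^{2n}+o(1)\le\{2\varepsilon u^n+o(1)\}\{2n^2(1-u)^2u^n+2u(1-u)\bar Q+o(1)\}.$$

Therefore

$$\liminf_{N\to\infty}\bar Q\ge n^2u^{n-1}(1-u)\frac{1-\varepsilon}{\varepsilon}. \tag{14}$$

Every state has probability at least $e^{-1/N^2}/(2N)$. The cost averaged over $\zeta$ is consequently at least $ke^{-1/N^2}$ times the average of $\bar Q$ over $x$, $y$, $\zeta_x$, and $\zeta_y$. In that average $u$ is uniform. Fatou's lemma and $\int_0^1u^{n-1}(1-u)\,du=1/(nk)$ prove the first assertion.

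A deterministic bound $Q_{\max}$ would give $\limsup\bar Q\le Q_{\max}u^n$. This contradicts (14) when $u$ is small. ∎

The ratio of (7) to this lower bound is $(1+\sqrt{8\varepsilon})^2/(1-\varepsilon)$. It does not depend on $k$, and it tends to 1 as $\varepsilon\to0$.

### 3.3 Rules That See Only Total Weights

The natural unbiased estimate of $a(x,y)$ is $c(x,y)/S$. One might hope to obtain Theorem 1 by supplying independent copies of this estimate to a sufficiently good general-purpose rule.

Call an acceptance rule *generic* if it stops almost surely and sees only the following:

- the four numbers $c(x,y)$, $c(y,x)$, $w(y,x)$, and $w(x,y)$;
- the total weight of the actual trials;
- fresh independent copies of $S$ and $S'$, requested adaptively at a price of $n$ evaluations each.

The classical rule is generic, as is any Bernoulli factory whose coins are generated from these totals.

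**Theorem 3.** Fix $k\ge2$ and $0<\varepsilon<1$. Suppose that a generic rule is reversible and $\varepsilon$-optimal for all $\pi$, $T$, and weights (2). Then the supremum of its cost over these problems is at least $(k-1)^2(1-\varepsilon)/\varepsilon$.

*Proof.* Let $\pi$ be uniform on two copies of $\mathbb R/\mathbb Z$, and let $T(x,\cdot)$ be uniform on the opposite copy. Take $w(z,x)=e^{N\ell(x,z)}$, where the label $\ell$ is now twice the circular distance. Then $q$ is symmetric, so $A^*=q$.

Fix a pair with $\ell(x,y)=u\in(0,1)$, put $p=u^n$, and use the two experiments of the preceding proof. The rule's input has the same law in both. Let $b_N$ be the mean number of requested copies, counted as zero when the position is not selected. Let $\eta_N\le\varepsilon$ be the rejection probability given selection. We claim that

$$b:=\liminf_{N\to\infty}b_N\ge(1-p)(1-\varepsilon)/\varepsilon. \tag{15}$$

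Assume that $b<\infty$, and pass to a subsequence along which $b_N\to b$ and $\eta_N\to\eta$.

For $|\theta|<1$, define a distribution function $\Lambda_\theta$ on $(0,1)$ by

$$\Lambda_\theta(s)^n=\int_0^s\bigl[1+\theta(1\{t<u\}-p)\bigr]nt^{n-1}\,dt.$$

Its density is piecewise continuous and bounded away from 0 and $\infty$. Fix a small $\theta>0$. Change $\lambda$, keeping $\lambda(x,y)$ fixed, so that labels seen from $x$ have law $\Lambda_\theta$ and labels seen from $y$ have law $\Lambda_{-\theta}$. The maximum of $n$ labels is then below $u$ with probability $p\pm\delta$, where $\delta=\theta p(1-p)$. Its conditional laws below and above $u$ are unchanged.

Observing $S$ is equivalent to observing $Y_N=N^{-1}\log\sum_{j\le n}e^{N\ell_j}$. Among the ordered labels,

$$\ell_{(n)}=Y_N+N^{-1}\log\Bigl\{1-\sum_{j<n}e^{-N(Y_N-\ell_{(j)})}\Bigr\}.$$

On the open ordered simplex this change of variables tends to the identity, and its Jacobian tends to 1. By Scheffé's lemma, $Y_N$ converges in total variation to the maximum label under each of our label laws. The likelihood ratios are bounded above and below uniformly in $N$, so the Kullback–Leibler divergences converge as well. Write $\operatorname{kl}$ for the divergence between Bernoulli laws. The divergence of one total, from the original to the changed problem, tends to

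$$\operatorname{kl}(p,p\pm\delta)=\frac{\delta^2}{2p(1-p)}+O(\delta^3).$$

By the chain rule for adaptive sampling, the divergence of either whole experiment is at most $1+b_N$ times the larger of the two single-total divergences (see Kaufmann, Cappé, and Garivier 2016, lemma 1). Retaining only the selection indicator and the decision cannot increase it.

Along a further subsequence, let $\eta_+$ and $\eta_-$ be the limiting rejection probabilities, given selection, in the two changed experiments. Subtracting the contribution $\operatorname{kl}(p,p\pm\delta)$ of the selection indicator gives

$$p\operatorname{kl}(\eta,\eta_\pm)\le\frac{b\,\delta^2}{2p(1-p)}+O(\delta^3). \tag{16}$$

In particular, $\eta_\pm\to\eta$ as $\delta\to0$. Reversibility in the changed problem gives $(p+\delta)(1-\eta_+)=(p-\delta)(1-\eta_-)$, and hence

$$\eta_+-\eta_-=2\delta(1-\eta)/p+o(\delta). \tag{17}$$

If $\eta=0$, then (16) gives $\eta_\pm=O(\delta^2)$, contradicting (17). Thus $\eta>0$, and expanding (16) gives

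$$|\eta_\pm-\eta|\le\frac\delta p\left\{\frac{b\,\eta(1-\eta)}{1-p}\right\}^{1/2}+o(\delta).$$

Comparison with (17) yields $b\ge(1-p)(1-\eta)/\eta$, which proves (15).

The cost in the original problem is $nk\int_0^1b_N\,du$. The theorem follows from Fatou's lemma and $k\int_0^1(1-u^n)\,du=n$. ∎

## 4. EXAMPLES

In both examples the sequential sampler is tuned as in (7).

### 4.1 Recovering a Spectral Gap

Put $d_j=1/(j+2)$. Let $I_0,I_1,\dots$ be disjoint intervals whose lengths satisfy $\mu_0=1$ and $\mu_{j+1}=\mu_jd_j/(1-d_{j+1})$. These lengths decrease. From $I_j$, propose uniformly in $I_{j+1}$ with probability $d_j$, and otherwise uniformly in $I_{j-1}$, where $I_{-1}=I_0$. This proposal density is symmetric.

Let $\pi$ equal a constant $\pi_j$ on $I_j$, with

$$\pi_{j-1}/\pi_j=\begin{cases}2^j,&j\text{ even},\\2^{j^2},&j\text{ odd}.\end{cases}$$

The masses $p_j=\mu_j\pi_j$ satisfy $p_{j-1}/p_j\ge2^j$. Take any $k\ge2$ and $w(z,x)=\pi(z)^\beta\pi(x)^{\beta-1}$ with $0<\beta\le1$. These weights have the form (2). They include MTM (II) of Liu et al. ($\beta=1$) and the square-root weights ($\beta=1/2$).

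*The classical sampler has gap zero.* Start in $I_j$ with $j\ge2$ even. Except with probability at most $kd_j+nd_{j-1}$, all trials fall in $I_{j-1}$ and all reference points fall in $I_{j-2}$. In that case

$$S/S'\le k\,2^{-\beta(j-1)^2+(1-\beta)j}.$$

The probability of leaving $I_j$ therefore tends to 0 along even $j$. Taking $f$ to be the indicator of $I_j$ shows that $\operatorname{gap}(A_0)=0$.

*The sequential sampler has a positive gap.* Selection from $I_j$ lands in $I_{j-1}$ with probability at least $2^{-k}$. For $j\ge1$, selection from $I_{j-1}$ lands in $I_j$ with probability at least $(j+1)^{-k}$. By (3), for every $j\ge0$ the semi-ideal chain moves from $I_j$ to a uniform point of $I_{j-1}$ with probability at least

$$\kappa=\min\Bigl\{2^{-k},\ \inf_{j\ge1}2^j(j+1)^{-k}\Bigr\}>0.$$

Let $X_{-1},X_0,\dots$ be independent, with $X_j$ uniform on $I_j$, and put $\Delta_i=E\{f(X_i)-f(X_{i-1})\}^2$. A weighted Cauchy–Schwarz inequality and the bound $p_j\le2^{i-j}p_i$ for $j\ge i$ give

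$$
\begin{aligned}
\operatorname{var}_\pi f&\le\sum_{j\ge0}p_jE\{f(X_j)-f(X_{-1})\}^2
\le3\sum_{j\ge0}p_j\sum_{i=0}^j(3/2)^{j-i}\Delta_i\\
&\le12\sum_{i\ge0}p_i\Delta_i\le\frac{24}\kappa\,\mathcal E_{A^*}(f).
\end{aligned}
$$

Hence $\operatorname{gap}(A)\ge(1-\varepsilon)\kappa/24$, at the finite mean cost (7).

### 4.2 The Tail of a Gaussian Target

Let $\pi$ be standard normal, $T(x,\cdot)=N(x,1)$, and $w(z,x)=\pi(z)$. Gagnon et al. (2023) studied the tendency of this sampler to stick in the tails. Write the selected point as $y=x-t$. As $x\to\infty$, the density of $t$ converges to that of the maximum of $k$ standard normal variables, which is positive with probability $1-2^{-k}$.

In the limit, the classical rule accepts exactly when $t>0$ and every reference point lies above $y$. Its probability of moving tends to $(1-2^{-k})2^{-(k-1)}$.

For fixed $t>0$ and $x>0$, we have $q(x,y)\le kT(x,y)$ and $q(y,x)\ge T(y,x)P\{N(0,1)>t\}^n$. Since $\pi(y)/\pi(x)\to\infty$, the probability (1) tends to 1. By Theorem 1, the sequential sampler's probability of moving has lower limit at least $(1-\varepsilon)(1-2^{-k})$. This comparison is per transition, because (7) does not bound the cost from a particular remote state.

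## 5. DISCUSSION

Theorem 1 adds two guarantees to the detailed balance of MTM. The sampler never moves less often than the classical one, and it comes within any prescribed factor $1-\varepsilon$ of every reversible acceptance rule for the same selection step. Theorem 2 shows that its worst-case cost is optimal to first order. Theorem 3 shows that, for $k>2$, reaching this cost requires access to more than total weights.

The cost bound is an equilibrium mean. If the initial density is at most $C\pi$, it holds at every iteration after multiplication by $C$. The evaluations within a pass can be made in parallel, and by (9) the mean number of passes is $O(\varepsilon^{-1/2})$, uniformly in $k$.

We have counted evaluations and not arithmetic. The integral (6) is a finite sum, and the integrand in (5) is decreasing with an explicit exponential bound on its tail. Because $U$ is continuous, the walk almost surely never lands on a boundary. Upper and lower Riemann sums, refined as needed, therefore settle each comparison exactly without further evaluations of $\pi$.

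We do not claim a gain per evaluation in every problem. Where the classical rule is already close to (1), the extra work buys little. The bound of Pozza and Zanella (2024), that $k$ trials improve on a single Metropolis–Hastings proposal by at most a factor $k$ in spectral gap, also applies to our sampler. Whether the cost $(k-1)/\varepsilon$ can be attained with dependent trials remains open.
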